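# Descent Directions on Fractal Landscapes: A Sharp Lower Bound on the Number of Policy Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

When the maximal Lyapunov exponent of a control system exceeds $-\log\gamma$, the discounted objective of a deterministic policy may have no gradient. Wang, Herbert and Gao argue that descent directions are then absent. We determine how far this conclusion holds. The answer depends on the whole Lyapunov spectrum and on the size of the policy, through the integer

$$N^*=\sum_{\lambda_i>0}\Big\lfloor \frac{\lambda_i}{-\log\gamma}\Big\rfloor .$$

For a typical trajectory of a smooth chaotic system and a generic cost, the directions with a finite derivative are exactly the common zeros of $N^*$ homogeneous polynomials. If the system is controllable and the policy has $N\le N^*$ Gaussian random features, there is almost surely no such direction. The bound is sharp: unless the trajectory satisfies Pontryagin's equations, $N^*+1$ features give a descent direction with positive probability, and the probability tends to one as $N$ grows. For an explicit family of MDPs, $N\le N^*$ excludes descent directions of every kind.

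## 1 Introduction

Wang, Herbert and Gao [16] proved that the policy optimization objective is $\kappa/\lambda$-Hölder continuous when the maximal Lyapunov exponent (MLE) $\lambda$ exceeds $\kappa=-\log\gamma$. They observed fractal loss curves in this regime, and attributed the failure of first-order methods to an absence of descent directions.

A Hölder exponent cannot establish this last claim. It describes the worst direction in the parameter space, whereas descent requires only one good direction. Plotting the loss along one line does not settle the matter either. We therefore ask when *all* directions fail, and obtain three results.

- **The differentiable directions form an algebraic cone** (Theorem 4.1). Each Lyapunov exponent $\lambda_i>0$ imposes one equation of each degree $1,\dots,\lfloor\lambda_i/\kappa\rfloor$. On the resulting cone, the directional derivative exists and is given by a linear form. For a generic cost, every other direction has unbounded difference quotients.
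- **A policy with Gaussian features needs more than $N^*$ parameters** (Theorem 5.1). This lower bound applies to every smooth system along typical controllable trajectories, and it cannot be raised by one. Sufficiently wide policies recover descent directions however small the Hölder exponent is.
- **Below the threshold, descent can fail completely** (Theorem 6.1). For controlled angle doubling with $\gamma=0.99$, a policy with 68 random features has no descent direction at almost every parameter where the control is small. With 69 features, descent directions can occur.

Thus the conclusion of [16] holds for small policies on these MDPs and cannot be extended to wide ones. Its threshold also changes. For $\kappa<\lambda<2\kappa$, the objective remains differentiable along every line in a subspace whose codimension is at most the dimension of the state. Example 6.1 shows that the factor 2 is optimal.

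Section 3 fixes the setting. Section 4 constructs the cone, Section 5 counts parameters, and Section 6 treats the explicit MDPs. The main text sketches the arguments, and the appendices give complete proofs.

## 2 Related work

**Regularity of RL objectives.** The closest work is [16]. Its sequel [17] studies how Gaussian exploration smooths the landscape. Harder and Peitz [5] give sharp moduli of continuity for value functions and discuss a nowhere differentiable example. Cai, Pan and Tang [3] prove that deterministic policy gradients exist for small discount factors. Exploding gradients under chaos are studied in [8, 11], and distributional objectives in [13]. To our knowledge, no earlier result identifies the differentiable directions of a fractal objective or relates their existence to the number of parameters.

**Linear response and shadowing.** Our degree-one equations have the form of the horizontality condition that governs linear response for piecewise expanding unimodal maps, as shown by Baladi and Smania [1]. They also use higher-order versions of the linearized equation. Our recursion (2) is an instance of the Lyapunov–Perron method, which underlies shadowing algorithms as well [9]. The new point is that the discount factor selects finitely many higher-order equations, which are necessary and sufficient for a *first* derivative.

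**Proof techniques.** Lemma 4.2 uses rescaling and interpolation in the manner of Yomdin [18]. The random perturbation and union bound in Theorem 4.1(b) follow a strategy used by Hunt [7] for nowhere differentiable functions.

## 3 Preliminaries

### 3.1 Deterministic MDPs

As in [16], the initial state $s_0$ is fixed and

$$s_{t+1}=f(s_t,a_t),\qquad a_t=\pi_\theta(s_t)\in\mathbb R^m,\qquad J(\theta)=\sum_{t\ge0}\gamma^tc(s_t,a_t),\qquad\theta\in\mathbb R^N .$$

The state space $\mathcal S$ is a compact subset of $\mathbb R^n$ or the torus $\mathbb T^n$ of $n$ angles. The maps $f$, $c$ and $(s,\theta)\mapsto\pi_\theta(s)$ are $C^\infty$ on the ambient spaces. We work near a fixed $\theta$ and assume that $f(\mathcal S\times U)\subset\mathcal S$ for an open set $U\supset\pi_\theta(\mathcal S)$. On the torus, we subtract trajectories after lifting them to $\mathbb R^n$.

Write $F(s)=f(s,\pi_\theta(s))$ and $\bar c(s)=c(s,\pi_\theta(s))$, and put

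$$A_t=DF(s_t),\qquad B_t=\partial_af(s_t,a_t),\qquad M_t=A_{t-1}\cdots A_0 .$$

### 3.2 The Lyapunov spectrum

Each result below states which of the following assumptions it uses.

- **(A.1) Regularity.** There are a basis $e_1,\dots,e_n$ and real numbers $\lambda_1\ge\dots\ge\lambda_n$ such that $\frac1t\log|M_te_i|\to\lambda_i$ and $\frac1t\log|\det M_t|\to\sum_i\lambda_i$.
- **(A.2) Slow recurrence.** $\min_{t<t'\le T}\operatorname{dist}(s_t,s_{t'})\ge e^{-o(T)}$.
- **(A.3) Nonresonance.** No $\lambda_i/\kappa$ is a positive integer.

Assumptions (A.1) and (A.2) hold almost everywhere for any ergodic measure of positive entropy for which $\log|\det DF|$ is integrable (Appendix A). Assumption (A.3) excludes countably many $\gamma$. No uniform hyperbolicity is required.

The MLE is $\lambda_1$, and we consider the fractal regime $\lambda_1>\kappa$. Define

$$\mathcal I=\{(i,j):j\ge1,\ j\kappa\le\lambda_i\},\qquad u=\#\{i:\lambda_i\ge\kappa\},\qquad k=\lfloor\lambda_1/\kappa\rfloor ,$$

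so that $N^*=|\mathcal I|$. Under (A.1), every $A_t$ is invertible. Let $(\ell_{i,t})_i$ be the basis dual to $(M_te_i)_i$. Cramer's rule and Hadamard's inequality give

$$\|\ell_{i,t}\|\le e^{-\lambda_it+o(t)}. \tag{1}$$

### 3.3 Descent directions and random features

**Definition 3.1 (Descent direction).** A vector $v$ is a *descent direction* if $J(\theta+hv)<J(\theta)$ for all small $h>0$. It is a *first-order descent direction* if the directional derivative along $v$ exists, is finite and is negative.

**Definition 3.2 (Generic cost, Gaussian feature).** Equip $C^\infty$ with locally uniform convergence of all derivatives. A property holds for a *generic* cost if it holds on a residual subset of $C^\infty$. A *Gaussian feature* is a random smooth map from states to $\mathbb R^m$ whose law is Gaussian with full support in $C^\infty$. Its mean is arbitrary.

On the torus, an example is a Fourier series with independent Gaussian coefficients whose variances are positive and rapidly decreasing.

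## 4 Directional Derivatives in the Policy Space

### 4.1 The obstruction polynomials

Assume (A.1). Let $\theta(h)$ be a smooth curve with $\theta(0)=\theta$, and let $s_t(h)$ be its trajectory. Put $\delta_t(h)=s_t(h)-s_t$ and $G(s,h)=f(s,\pi_{\theta(h)}(s))$.

The coefficient of $h^j$ in $G(s_t+hx_1+h^2x_2+\cdots,h)$ has the form $A_tx_j+b_{j,t}(x_1,\dots,x_{j-1})$. If $x_q$ is given weight $q$, then $b_{j,t}$ is a polynomial of weighted degree at most $j$, with coefficients bounded in $t$.

We define numbers $P_{ij}$ and vectors $\xi_{j,t}$ by recursion on $j$. Evaluate $b_{j,t}$ at $(\xi_{1,t},\dots,\xi_{j-1,t})$ and set

$$P_{ij}=\begin{cases}\sum_{\tau\ge0}\ell_{i,\tau+1}b_{j,\tau},&(i,j)\in\mathcal I,\\0,&(i,j)\notin\mathcal I,\end{cases}\qquad \xi_{j,t}=\sum_i\Big(\sum_{\tau<t}\ell_{i,\tau+1}b_{j,\tau}-P_{ij}\Big)M_te_i . \tag{2}$$

To check convergence, fix $\beta\in(0,\kappa)$ such that $\lambda_i<j\beta$ whenever $j\ge1$ and $(i,j)\notin\mathcal I$. We claim that

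$$|\xi_{j,t}|\le e^{j\beta t+o(t)}. \tag{3}$$

By induction, $b_{j,t}$ obeys this bound. If $(i,j)\in\mathcal I$, then $\lambda_i>j\beta$, so the series in (2) converges by (1), and the bracket is minus its tail. Otherwise $\lambda_i<j\beta$, and the bracket is a partial sum. In both cases the bracket has size at most $e^{(j\beta-\lambda_i)t+o(t)}$, which proves (3).

By construction,

$$\xi_{j,t+1}=A_t\xi_{j,t}+b_{j,t},\qquad\xi_{j,0}=-\sum_iP_{ij}e_i. \tag{4}$$

The Taylor coefficients of $s_t(h)$ satisfy the same recursion with initial value zero. Thus $P_{ij}$ is the obstruction to their growing as slowly as (3).

For a line $\theta(h)=\theta+hv$, induction shows that $\xi_{j,t}$ and $P_{ij}$ are homogeneous polynomials of degree $j$ in $v$. Define

$$\mathcal K=\{v:P_{ij}(v)=0\text{ for all }(i,j)\in\mathcal I\},$$

$$g(v)=\sum_{t\ge0}\gamma^t\big(D\bar c(s_t)\,\xi_{1,t}(v)+\partial_ac(s_t,a_t)\,\partial_\theta\pi_\theta(s_t)\,v\big).$$

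The cone $\mathcal K$ does not depend on the cost. The series defining the linear form $g$ converges by (3).

### 4.2 The cone of differentiability

**Theorem 4.1 (Differentiable directions).** Assume (A.1).

(a) For every smooth cost and every $v\in\mathcal K$, the function $h\mapsto J(\theta+hv)$ has derivative $g(v)$ at $0$.

(b) Assume also (A.2) and (A.3). For a generic cost, every $v\notin\mathcal K$ satisfies

$$\limsup_{h\downarrow0}\frac{|J(\theta+hv)-J(\theta)|}{h}=\infty .$$

The proof rests on two lemmas, both proved in Appendix B.

**Lemma 4.1 (Tracking).** Assume (A.1). If all $P_{ij}$ vanish for a smooth curve $\theta(h)$, then $J(\theta(h))$ has derivative $g(\theta'(0))$ at $0$.

**Lemma 4.2 (Escape).** Assume (A.1) and (A.3), and let $v\notin\mathcal K$. There are $r,\varepsilon>0$ and $T_0$ such that, along $\theta+hv$,

$$\max\big\{|\delta_t(h)|:\ t\le T,\ 0\le h\le e^{-(\kappa+\varepsilon)T}\big\}\ge r\qquad\text{for all }T\ge T_0. \tag{5}$$

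**Proof sketch of Theorem 4.1.** Part (a) is a case of Lemma 4.1: on $\mathcal K$, trajectories separate more slowly than the discount decays. Off $\mathcal K$, a step much smaller than $\gamma^T$ separates them by time $T$. Small random bumps in the cost, placed on concentric shells around the trajectory, detect this separation. With enough shells, the failure probability is small enough for a union bound over directions.

**Corollary 4.1 (Subspaces and curves).** Assume (A.1).

(a) If $\lambda_1<2\kappa$, then $\mathcal K$ is a subspace of codimension at most $u$. It contains a first-order descent direction unless $g$ vanishes on it.

(b) For any $\lambda_1$, suppose that $(P_{i1})_{i\le u}:\mathbb R^N\to\mathbb R^u$ is onto. Then each $v$ in its kernel is the initial velocity of a polynomial curve of degree at most $k$ along which $J$ has derivative $g(v)$.

*Proof.* In (a), all the equations are linear. For (b), take $\theta(h)=\theta+hv+\sum_{j=2}^kh^jv_j$. The vector $v_j$ adds $P_{i1}(v_j)$ to $P_{ij}$ for $(i,j)\in\mathcal I$, and leaves lower orders unchanged. Solve for $v_2,\dots,v_k$ in turn and apply Lemma 4.1. ∎

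## 5 Counting Policy Parameters

Fix a smooth policy $\pi$, and consider

$$\pi_\theta=\pi+\sum_{l=1}^N\theta_l\varphi_l\qquad\text{at }\theta=0 .$$

The trajectory and the number $N^*$ do not depend on the features $\varphi_l$. We need two further assumptions.

- **(A.4) Controllability.** For every $T$, the ranges of $M_{t+1}^{-1}B_t$ for $t\ge T$ span $\mathbb R^n$.
- **(A.5) Non-extremality.** No row vectors $p_1,p_2,\dots$ satisfy Pontryagin's equations along the trajectory:

$$\partial_ac+\gamma p_{t+1}B_t=0\quad(t\ge0),\qquad p_t=\partial_sc+\gamma p_{t+1}\partial_sf\quad(t\ge1).$$

Assumption (A.4) is the usual controllability of the linearization, and it allows underactuated systems.

**Theorem 5.1 (Sharp parameter count).** Assume (A.1)–(A.4).

(a) Let $\varphi_1,\dots,\varphi_N$ be independent Gaussian features with $N\le N^*$. Then $\mathcal K=\{0\}$ almost surely. For each such realization and a generic cost, $J$ has no finite directional derivative in any nonzero direction.

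(b) Assume also (A.5). If $N\ge N^*+1$, a nonempty open set of tuples $(\varphi_1,\dots,\varphi_N)$ admits a first-order descent direction. This set has positive probability for independent Gaussian features.

(c) Assume also (A.5). If $\varphi_1,\varphi_2,\dots$ have dense span in $C^\infty$, a first-order descent direction exists for all sufficiently large $N$.

Part (c) applies almost surely to i.i.d. Gaussian features, so the probability of a descent direction tends to one. On $\mathbb R^n$, it also applies to random $\tanh$ neurons whose weights and biases have full support, by [6].

**Proof sketch of Theorem 5.1.** The main task is to show that the $N^*$ equations are independent. The equations of degree $j$ involve the $(j-1)$-st derivatives of the features along the trajectory, while those of lower degree do not. Controllability therefore gives the system a surjective triangular Jacobian, outside a set of infinite codimension. The solutions form a cone of codimension $N^*$ in feature space, which a random subspace of dimension at most $N^*$ meets only at zero. In one more dimension, the implicit function theorem gives a stable intersection. Appendix C contains the details.

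**Remark 5.1.** When Pesin's entropy formula $h_\mu=\sum_{\lambda_i>0}\lambda_i$ holds, as it does for ergodic volume-preserving diffeomorphisms [12], we have $h_\mu/\kappa-n<N^*\le h_\mu/\kappa$. The required number of parameters is then approximately the entropy rate times the effective horizon $1/(1-\gamma)$.

## 6 Landscapes without Descent Directions

Unbounded difference quotients still allow descent with slope $-\infty$. We now exclude this possibility for explicit MDPs with an ordinary stabilizing cost. Let $d\ge2$ be an integer such that $(\log d)/\kappa$ exceeds 1 and is not an integer. On $\mathbb T^n$, take

$$f(s,a)=d\,s+a,\qquad c(s,a)=\sum_{i=1}^n(1-\cos s^i)+|a|^2 . \tag{6}$$

**Proposition 6.1.** There is $\varepsilon_0>0$, depending only on $d,n,\gamma$, with the following property. Take any smooth policy class and any $\theta$ with $\|\pi_\theta\|_{C^1}<\varepsilon_0$. For Lebesgue almost every $s_0$, assumptions (A.1)–(A.5) hold, $N^*=n\lfloor(\log d)/\kappa\rfloor$, and

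$$\limsup_{h\downarrow0}\frac{J(\theta+hv)-J(\theta)}h=+\infty\qquad\text{for every }v\notin\mathcal K. \tag{7}$$

The exceptional set of initial states depends only on the function $\pi_\theta$.

**Theorem 6.1 (No descent direction).** In (6), let $\pi_\theta=\varphi_0+\sum_{l=1}^N\theta_l\varphi_l$ with i.i.d. centered Gaussian features, and let $\Theta=\{\theta:\|\pi_\theta\|_{C^1}<\varepsilon_0\}$. Suppose that $N\le n\lfloor(\log d)/\kappa\rfloor$. Then almost surely, for almost every $(s_0,\theta)\in\mathbb T^n\times\Theta$, the limit superior in (7) is $+\infty$ for every $v\ne0$. In particular, there is no descent direction.

If the features are scaled down, the open set $\Theta$ contains the unit ball with probability as close to one as desired. By Proposition 6.1, Theorem 5.1(b) applies to the same MDP, so the parameter count is optimal. For $n=1$, $d=2$ and $\gamma=0.99$, we have $(\log d)/\kappa\approx68.97$ and $N^*=68$.

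**Proof sketch.** A typical trajectory makes infinitely many long visits to a neighborhood of $s=0$, where the cost is almost minimal. Off the cone, a step of size $o(\gamma^T)$ pushes it away during a visit at time $T$. This raises the objective by a fixed multiple of $\gamma^T$. Theorem 5.1(a) shows that every nonzero direction is off the cone. See Appendix D.

**Example 6.1 (The factor 2 is optimal).** For any $N\ge2$, consider the MDP on $\mathbb T^1$ with actions in $\mathbb R^N$ given by

$$f(s,a)=d\,s+|a|^2,\qquad c(s,a)=1-\cos s+|a-w|^2,\qquad\pi_\theta\equiv\theta,$$

where $w\ne0$. Here $\lambda_1=\log d$, $b_{1,t}=2\langle\theta,v\rangle$ and $b_{2,t}=|v|^2$.

If $\kappa<\lambda_1<2\kappa$, then $\mathcal K=\theta^\perp$, and $g(v)=-2\langle w,v\rangle/(1-\gamma)$ on $\mathcal K$. Every $\theta\notin\mathbb Rw$ therefore has a first-order descent direction, for every $s_0$.

If $\lambda_1>2\kappa$, the equation $P_{12}(v)=|v|^2/(d-1)=0$ forces $\mathcal K=\{0\}$. Up to a smooth function of $\theta$, the objective is that of (6) with the constant policy $|\theta|^2$. By Proposition 6.1, there is no descent direction for any $\theta$ with $|\theta|^2<\varepsilon_0$ and almost every $s_0$, however large $N$ is. Thus the threshold in Corollary 4.1(a) is sharp, and Theorem 5.1(c) needs a richness hypothesis on the features.

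## 7 Conclusion

The ratio $\kappa/\lambda_1$ controls the Hölder continuity of the objective, but it does not decide whether descent directions exist. For Gaussian features and generic costs, first-order descent requires more than $N^*$ parameters, and $N^*+1$ can suffice.

Our results concern smooth systems, deterministic policies and a fixed initial state. They give no bound on the usable step size and no rate in Theorem 5.1(c). Descent with infinite slope is excluded only for the MDPs of Section 6.

## Appendix A. Typical trajectories

Throughout the appendices, $L\ge2$ is a Lipschitz constant of $(s,\theta')\mapsto(f(s,\pi_{\theta'}(s)),\theta')$ on a convex neighborhood of $\mathcal S\times\{\theta\}$, using the lift for the torus. Constants $C$ may change from line to line, but never depend on $t$, $T$ or $h$.

Let $\mu$ be an ergodic $F$-invariant probability measure with entropy $h_\mu>0$ and $\log|\det DF|\in L^1(\mu)$. Oseledets' theorem [10] gives (A.1) for $\mu$-almost every $s_0$.

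For (A.2), let $R_l(x,r)$ be the first return time of $x$ to the set $\{y:\operatorname{dist}(F^iy,F^ix)<r\text{ for }0\le i<l\}$. For an ergodic measure of a continuous map on a compact metric space,

$$\lim_{r\to0}\liminf_{l\to\infty}\tfrac1l\log R_l(x,r)=h_\mu$$

almost everywhere [4, 14]. Hence there are $r,\zeta>0$, an integer $l_0$ and a set $Y$ of positive measure on which $R_l(x,r)\ge e^{\zeta l}$ for all $l\ge l_0$.

Fix $\varepsilon>0$ and put $l=\lfloor\varepsilon T/(4\log L)\rfloor$. By Birkhoff's theorem, for almost every $s_0$ and all large $T$, each window $[t,t+l]$ with $t\le T$ contains a time $\tau$ with $s_\tau\in Y$. Suppose that $\operatorname{dist}(s_t,s_{t'})\le e^{-\varepsilon T}$ for some $t<t'\le T$. The two orbits then stay within $e^{-\varepsilon T/2}<r$ for $2l$ steps. Thus $R_l(s_\tau,r)\le T<e^{\zeta l}$, a contradiction. ∎

## Appendix B. Proofs omitted in Section 4

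### B.1 Proof of Lemma 4.1

Fix $\beta'\in(\beta,\kappa)$ and an integer $q\ge1$ with $e^{(q+1)\beta'}\ge2L$. Set

$$\hat s_t(h)=s_t+\sum_{j=1}^qh^j\xi_{j,t},\qquad\eta_t=|h|e^{\beta't}.$$

By (3), the function $G(\hat s_t(h),h)$ of the variable $x=he^{\beta't}$ has derivatives through order $q+1$ bounded uniformly in $t$ on a fixed interval $|x|\le\eta_*\le1$. By (4), its Taylor polynomial of degree $q$ is $\hat s_{t+1}(h)$. Therefore

$$|G(\hat s_t(h),h)-\hat s_{t+1}(h)|\le C\eta_t^{q+1}\qquad\text{when }\eta_t\le\eta_* .$$

Since all $P_{ij}$ vanish, $\hat s_0(h)=s_0$. Summing the errors gives, for $\eta_t\le\eta_*$,

$$|s_t(h)-\hat s_t(h)|\le C\sum_{\tau<t}L^{t-1-\tau}\eta_\tau^{q+1}\le C\eta_t^{q+1}.$$

Hence $|\delta_t(h)-h\xi_{1,t}|\le C\eta_t^2$, and the cost at time $t$ changes by at most $C\eta_t$. The latter bound also holds when $\eta_t>\eta_*$, because the cost is bounded.

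The difference quotient of the $t$-th term of $J$ is thus at most $C\gamma^te^{\beta't}$ in absolute value. This is summable, and dominated convergence gives the derivative $g(\theta'(0))$. ∎

### B.2 Proof of Lemma 4.2

We may take $|v|=1$. Let $j$ be the least degree for which some $P_{ij}(v)\ne0$, and fix such an $i$. By (4), the Taylor coefficients of $s_t(h)$ of orders below $j$ are $\xi_{1,t},\dots,\xi_{j-1,t}$. The $j$-th coefficient $x_t$ therefore satisfies

$$\ell_{i,t}x_t=\sum_{\tau<t}\ell_{i,\tau+1}b_{j,\tau}\longrightarrow P_{ij}(v)\ne0 .$$

By (A.3), there is $\varepsilon>0$ with $\lambda_i>j(\kappa+3\varepsilon)$. By (1),

$$|x_T|\ge e^{j(\kappa+3\varepsilon)T}\qquad\text{for all large }T. \tag{8}$$

Choose an integer $q>j$ with $\log(L+1)\le q\varepsilon$. Let $r>0$ be small, as specified below, and put $H=e^{-(\kappa+\varepsilon)T}$. Suppose that the inequality in (5) fails at a time $T$ with $H\le r$. Then the curves

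$$y_t(x)=(\delta_t(Hx),Hx),\qquad x\in[0,1],\quad t\le T,$$

satisfy $\|y_t\|_\infty\le2r$. Put $D_t=\max(2r,\|y_t^{(q)}\|_\infty)$, so that $D_0=2r$. The Landau–Kolmogorov interpolation inequality on $[0,1]$ gives

$$\|y_t^{(p)}\|_\infty\le C_q(2r)^{1-p/q}D_t^{p/q},\qquad0\le p\le q. \tag{9}$$

We have $y_{t+1}=\Phi_t\circ y_t$, where $\Phi_t(\delta,h)=(G(s_t+\delta,h)-s_{t+1},h)$. On a fixed ball, $\|D\Phi_t\|\le L$, and each higher derivative is bounded uniformly in $t$.

In Faà di Bruno's formula for $y_{t+1}^{(q)}$, the term containing $D\Phi_t$ is at most $LD_t$. A term containing $D^p\Phi_t$ with $p\ge2$ has $p$ factors whose orders sum to $q$. By (9), it is at most $C(2r)^{p-1}D_t$, with $C$ independent of $r$. For small enough $r$, it follows that $D_{t+1}\le(L+1)D_t$.

Applying (9) again gives

$$|y_T^{(j)}(0)|\le C(L+1)^{jT/q}\le Ce^{j\varepsilon T}.$$

But (8) gives $|y_T^{(j)}(0)|\ge H^j|x_T|\ge e^{2j\varepsilon T}$. This is a contradiction for large $T$. ∎

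### B.3 Proof of Theorem 4.1(b)

For a large integer $R\ge1/\kappa$, let $Q_R$ be the compact set of unit vectors satisfying (5) with $r=\varepsilon=1/R$ and $T_0=R$. Let $\mathcal B_R$ be the set of costs for which some $v\in Q_R$ satisfies

$$|J(\theta+hv)-J(\theta)|\le Rh\qquad\text{for all }h\in[0,1/R].$$

This set is closed, since $J$ is jointly continuous in the cost and the parameter. By Lemma 4.2, every cost violating the conclusion belongs to some $\mathcal B_R$. It suffices to show that $\mathcal B_R$ has empty interior.

Suppose that $c$ is an interior point. Then there are $q\ge1$ and $\eta>0$ such that $c+\psi\in\mathcal B_R$ for all smooth $\psi(s)$ with $\|\psi\|_{C^q}\le\eta$. Put $\varepsilon=1/R$, and fix an integer $\nu$ with $\nu\varepsilon/2>2N\log L$. For large $T$, set

$$H=e^{-(\kappa+\varepsilon)T},\qquad\rho=e^{-\varepsilon T/(2q)}\ge H.$$

*Step 1: a family of costs.* For $1\le i\le\nu$, choose a smooth $\chi_i:\mathbb R^n\to[0,1]$ that equals 1 when $|y|=i/\nu$ and vanishes when $\big||y|-i/\nu\big|\ge1/\nu$. For $x\in[0,1]^{(T+1)\nu}$, define

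$$\psi_x(s)=\eta'\rho^q\sum_{t\le T}\sum_{i\le\nu}x_{t,i}\,\chi_i\Big(\frac{s-s_t}\rho\Big),$$

using local coordinates on the torus. By (A.2), the supports for different $t$ are disjoint. Hence $\|\psi_x\|_{C^q}\le\eta$ for some $\eta'>0$ independent of $T$. Let $J_x$ be the objective with cost $c+\psi_x$.

*Step 2: a net of directions.* Splitting the series at time $2T$ gives, uniformly in $x$ and for $\theta',\theta''$ near $\theta$,

$$|J_x(\theta')-J_x(\theta'')|\le CL^{2T}|\theta'-\theta''|+C\gamma^{2T},$$

and $\gamma^{2T}\le H$. Take an $L^{-2T}$-net of $Q_R$ with at most $CL^{2NT}$ points, all in $Q_R$. Since $c+\psi_x\in\mathcal B_R$, each $x$ has a net point $v$ such that

$$|J_x(\theta+hv)-J_x(\theta)|\le CH\qquad\text{for all }h\in[0,H]. \tag{10}$$

*Step 3: one direction serves few costs.* Fix a net point $v$. Let $h_i$ be the least $h>0$ with $\max_{t\le T}|\delta_t(h)|=i\rho/\nu$, and let $t_i$ attain this maximum. By (5), $h_i\le H$.

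The difference $J_x(\theta+h_jv)-J_x(\theta)$ is affine in $x$. The coefficient of $x_{t_i,i}$ is $\eta'\rho^q\gamma^{t_i}W_{ji}$, where

$$W_{ji}=\sum_{t\ge0}\gamma^{t-t_i}\Big[\chi_i\Big(\frac{s_t(h_j)-s_{t_i}}\rho\Big)-\chi_i\Big(\frac{s_t-s_{t_i}}\rho\Big)\Big].$$

Put $T'=T+\lfloor\varepsilon T/(4q\log L)\rfloor$. For $t\le T'$, we have $|\delta_t(h_j)|\le2\rho L^{T'-T}\le2\sqrt\rho$. By (A.2), all terms with $t\le T'$ and $t\ne t_i$ vanish. The terms with $t>T'$ sum to $O(\gamma^{T'-T})=o(1)$.

The remaining term is $\chi_i(\delta_{t_i}(h_j)/\rho)$. It lies in $[0,1]$, equals 1 for $j=i$, and vanishes for $j<i$. Thus $\det W\to1$, uniformly over the net.

Integrate first over the $\nu$ variables $x_{t_i,i}$. The set of $x$ satisfying (10) for this $v$ has measure at most

$$C\big(H\rho^{-q}\gamma^{-T}\big)^\nu=Ce^{-\nu\varepsilon T/2}.$$

By Step 2, these sets cover the unit cube. Their total measure is at most $CL^{2NT}e^{-\nu\varepsilon T/2}$, which tends to zero. This is a contradiction. ∎

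## Appendix C. Proofs omitted in Section 5

### C.1 The equations on jet space

Let $X$ be the space of sequences $z=(z_t^0,\dots,z_t^{k-1})_{t\ge0}$ with $|z_t|=o(t)$, where $z_t^q$ is a symmetric $q$-linear map on $\mathbb R^n$ with values in $\mathbb R^m$. It is a separable Banach space under the norm $\sup_t|z_t|/(1+t)$.

**Lemma C.1.** The continuous linear map $C^\infty\to X$ sending $\varphi$ to its jet sequence $(D^q\varphi(s_t))_{q,t}$ has dense range.

*Proof.* Otherwise a nonzero functional $\sum_{q,t}\langle\alpha_t^q,z_t^q\rangle$ with summable coefficients annihilates the range. Take the largest $q$ for which some $\alpha_\tau^q\ne0$. Choose a compactly supported smooth $\chi$ with $\langle\alpha_\tau^q,D^q\chi(0)\rangle\ne0$, and test on $r^q\chi((s-s_\tau)/r)$.

As $r\to0$, the derivatives of orders below $q$ tend to zero uniformly. The $q$-th derivative stays bounded, and tends to zero at each $s_t$ with $t\ne\tau$, because the states are distinct by (A.2). Dominated convergence gives $\langle\alpha_\tau^q,D^q\chi(0)\rangle=0$, a contradiction. ∎

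For the family $\pi+h\varphi$, the term $b_{j,t}$ involves only derivatives of $\varphi$ of orders below $j$. Hence (2) makes sense for every $z\in X$ and $j\le k$. Polynomial growth is absorbed in (3), uniformly on bounded subsets of $X$. We obtain a continuous polynomial map $P=(P_{ij})_{\mathcal I}:X\to\mathbb R^{N^*}$ and a continuous linear form $g$ on $X$. Both $g$ and $\xi_1$ depend only on $z^0$.

Write $Z=P^{-1}(0)$, and let $z_{(l)}$ be the jet sequence of $\varphi_l$. Then

$$v\in\mathcal K\iff\sum_lv_lz_{(l)}\in Z.$$

Isolating the highest derivative in $b_{j,t}$ gives

$$P_{ij}(z)=\frac1{(j-1)!}\sum_t\ell_{i,0}M_{t+1}^{-1}B_t\,z_t^{j-1}[\xi_{1,t},\dots,\xi_{1,t}]+R_{ij}(z^0,\dots,z^{j-2}), \tag{11}$$

where $R_{i1}=0$.

Call $z$ *good* if the ranges of $M_{t+1}^{-1}B_t$, over the times with $\xi_{1,t}(z)\ne0$, span $\mathbb R^n$. At such times, $z_t^{j-1}[\xi_{1,t},\dots,\xi_{1,t}]$ can be any vector of $\mathbb R^m$. Thus, at a good point, changing finitely many entries of $z^{j-1}$ changes the polynomials of degree $j$ by any prescribed amounts, without changing those of lower degree. In particular, $DP(z)$ is onto.

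### C.2 Proof of Theorem 5.1(a)

First consider $z\in Z$ that is not good. By (4), $\xi_{1,t}=M_t\sum_{\tau<t}M_{\tau+1}^{-1}B_\tau z_\tau^0$. By (A.4), there are infinitely many times with $B_t\ne0$ and $\xi_{1,t}=0$. Choose such times $t_0<\dots<t_N$.

For $1\le l\le N$, the displayed expression for $\xi_{1,t_l}$ has a coordinate that depends nontrivially on $z^0_{t_{l-1}}$. The expressions for $\xi_{1,t_1},\dots,\xi_{1,t_{l-1}}$ do not involve this variable. Hence $z$ is a common zero of $N$ independent continuous linear forms, determined by the chosen times. There are countably many choices.

By Lemma C.1, the law $\mu$ of $z_{(1)}$ is Gaussian with full support in $X$. Its Cameron–Martin space is therefore dense, and translations by elements of this space preserve $\mu$-null sets [2]. Using a countable dense subset of it, we can cover both the good and the other points of $Z$ by countably many sets

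$$Y=\{z:\Psi(z)=0,\ D\Psi(z)|_V\text{ is invertible}\}.$$

Here $\Psi:X\to\mathbb R^{N'}$ is smooth, $N'\ge N$, and $V$ is an $N'$-dimensional subspace of the Cameron–Martin space. For good points we take $\Psi=P$, which is where $N\le N^*$ is used.

Let $W$ be a subspace of dimension less than $N$. For each $z\in X$, the set

$$\{(x,w)\in V\times W:z+x-w\in Y\}$$

is empty or a smooth manifold of dimension $\dim W<\dim V$. Its projection to $V$ is Lebesgue null. The set $Y+W$ is $F_\sigma$, so Fubini's theorem gives $\mu(Y+W-x)=0$ for almost every $x\in V$. It follows that $\mu(Y+W)=0$, and hence $\mu(Z+W)=0$.

If some $v\in\mathcal K$ has $v_1\ne0$, homogeneity gives $z_{(1)}\in Z+\operatorname{span}(z_{(2)},\dots,z_{(N)})$. Conditioning on the other features shows that this event has probability zero. The same argument applies to each coordinate, so $\mathcal K=\{0\}$ almost surely. Theorem 4.1(b) gives the remaining assertion. ∎

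### C.3 Proof of Theorem 5.1(b) and (c)

Let $E=\{z\in X:P_{i1}(z)=0\text{ for }i\le u\}$.

*Step 1: $g$ does not vanish on $E$.* Otherwise $g=\sum_{i\le u}w_iP_{i1}$ for some scalars $w_i$. For an arbitrary finitely supported sequence $b=(b_t)$ in $\mathbb R^n$, define $\xi_t(b)$ and $P_{i1}(b)$ by (2) with $j=1$. Define row vectors $p_t$ by the identity

$$\sum_t\gamma^tD\bar c(s_t)\xi_t(b)-\sum_iw_iP_{i1}(b)=\sum_t\gamma^{t+1}p_{t+1}b_t .$$

Evaluating $g=\sum w_iP_{i1}$ on sequences $z^0$ supported at time $t$ gives $\partial_ac+\gamma p_{t+1}B_t=0$.

Next, for $t\ge1$, take $b_{t-1}=x$, $b_t=-A_tx$, and all other entries zero. Then $P_{i1}(b)=0$, and $\xi(b)$ equals $x$ at time $t$ and vanishes elsewhere. Therefore

$$p_t=D\bar c(s_t)+\gamma p_{t+1}A_t=\partial_sc+\gamma p_{t+1}\partial_sf+(\partial_ac+\gamma p_{t+1}B_t)D\pi(s_t).$$

The last term is zero, which contradicts (A.5).

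*Step 2: there is a good $z^*\in Z$ with $g(z^*)<0$.* Take $z\in E$ with $g(z)<0$. By (A.4), choose $t_0<t_1$ such that $B_{t_0}\ne0$ and the ranges of $M_{t+1}^{-1}B_t$ for $t_0<t\le t_1$ span $\mathbb R^n$.

Choose $y\in X$ with $B_{t_0}y_{t_0}^0\ne0$ and $y_t^0=0$ for all other $t\le t_1$. By (A.4), finitely many later entries can be chosen so that $y\in E$. Since the $A_t$ are invertible, $\xi_{1,t}(y)\ne0$ for $t_0<t\le t_1$.

For small $\eta\ne0$, the point $z+\eta y\in E$ is therefore good and has $g<0$. Using (11), adjust its components of orders $1,\dots,k-1$ in turn to solve the equations of degrees $2,\dots,k$. This changes neither $g$ nor $\xi_1$, and produces $z^*$.

*Step 3: stability.* Choose $y_1^*,\dots,y_{N^*}^*\in X$ such that $DP(z^*)$ is invertible on their span. By the implicit function theorem, every tuple $(z,y_1,\dots,y_{N^*})$ near $(z^*,y_1^*,\dots,y_{N^*}^*)$ has a combination $z+\sum_lx_ly_l$ in $Z$ with $g<0$.

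By Lemma C.1, the tuples of smooth features whose jets lie in this neighborhood form a nonempty open set $\mathcal O\subset(C^\infty)^{N^*+1}$. By Theorem 4.1(a), a first-order descent direction exists whenever the span of the features contains a tuple from $\mathcal O$. This proves (b). A dense span contains such a tuple, built from finitely many features, which proves (c). ∎

## Appendix D. Proofs omitted in Section 6

### D.1 Proof of Proposition 6.1

*The assumptions.* For small $\varepsilon_0$, the map $F$ is smooth and expanding. A smooth expanding map of a torus has an ergodic invariant measure equivalent to Lebesgue measure, with entropy $\int\log|\det DF|\,d\mu>0$ [15]. By ergodicity and Appendix A, almost every trajectory is dense and satisfies (A.1) and (A.2).

All exponents lie in $[\log(d-\varepsilon_0),\log(d+\varepsilon_0)]$. For small $\varepsilon_0$, this gives (A.3) and the value of $N^*$. Assumption (A.4) holds because $B_t=I$.

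Pontryagin's equations would give $\gamma p_{t+1}=-2a_t^{\mathsf T}$, and hence $|\partial_sc(s_t,a_t)|\le(2/\gamma+2d)\varepsilon_0$ for all $t\ge1$. For small $\varepsilon_0$, this is impossible on a dense trajectory. Thus (A.5) holds.

*Choice of constants.* Fix $\sigma\in(1/\gamma,d)$. Choose an integer $D$, and then $\omega\in(0,\frac12]$, such that

$$(\sqrt n+2)\sum_{l>D}(\gamma\sigma)^{-l}+(2n+1)\sum_{l>D}\gamma^l+2\omega^2\sum_{|l|\le D}\gamma^l\le\frac1{24}. \tag{12}$$

Require also that $\varepsilon_0\le\min\{d-\sigma,\ \omega(d+1)^{-2D}\}$. Then $\bar c$ is $(\sqrt n+2)$-Lipschitz and is bounded by $2n+1$. Within distance $\omega$ of $0$, it is at most $2\omega^2$.

*Separation.* Fix $v\notin\mathcal K$. The lifted trajectories satisfy $|\delta_{t+1}|\ge\sigma|\delta_t|-Ch$, so

$$|\delta_t(h)|\le\sigma^{t-T}|\delta_T(h)|+Ch\qquad(t\le T). \tag{13}$$

Take $r,\varepsilon$ from Lemma 4.2, and fix $l$ with $\sigma^lr\ge2$. For large $T$, that lemma applied at time $T-l$, together with (13), gives some $h\le e^{-(\kappa+\varepsilon)(T-l)}$ with $|\delta_T(h)|\ge1$. By continuity, there is $h_T>0$ with

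$$|\delta_T(h_T)|=1,\qquad h_T=o(\gamma^T).$$

*Increase of the cost.* By density, there are infinitely many $T$ with $\operatorname{dist}(s_{T-D},0)\le\varepsilon_0$. For such $T$, we have $\operatorname{dist}(s_t,0)\le\omega$ whenever $|t-T|\le D$. Compare the stage costs at $\theta+h_Tv$ and at $\theta$, using $c\ge0$.

- For $t<T-D$, the cost decreases by at most $(\sqrt n+2)\sigma^{t-T}+Ch_T$, by (13).
- For $|t-T|\le D$, the original cost is at most $2\omega^2$.
- For $t>T+D$, the original cost is at most $2n+1$.
- At $t=T$, the perturbed state has a representative of norm in $[\frac12,\frac32]$. Since $1-\cos x\ge x^2/3$ for $|x|\le2$, its cost is at least $1/12$.

By (12),

$$J(\theta+h_Tv)-J(\theta)\ge\frac{\gamma^T}{24}-Ch_T .$$

Dividing by $h_T=o(\gamma^T)$ proves (7). ∎

### D.2 Proof of Theorem 6.1

Fix $\theta$. Rotate $(\varphi_0,\dots,\varphi_N)$ by an orthogonal matrix whose first row is proportional to $(1,\theta)$. This gives i.i.d. Gaussian features $\psi_0,\dots,\psi_N$, with $\psi_0$ proportional to $\pi_\theta$.

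The matrix $S$ of coefficients of $\psi_1,\dots,\psi_N$ in $\varphi_1,\dots,\varphi_N$ satisfies

$$SS^{\mathsf T}=I-\frac{\theta\theta^{\mathsf T}}{1+|\theta|^2},$$

so it is invertible. After a linear change of parameter directions, the features are therefore $\psi_l+\alpha_l\psi_0$ for constants $\alpha_l$. Conditionally on $\pi_\theta$, these are independent Gaussian features.

Whenever $\|\pi_\theta\|_{C^1}<\varepsilon_0$, Proposition 6.1 and Theorem 5.1(a) now apply for almost every $s_0$. With conditional probability one, $\mathcal K=\{0\}$, and so (7) holds for every $v\ne0$.

Finally, consider the set of triples $(\varphi,s_0,\theta)$ for which some unit $v$ and some integer $R$ satisfy $J(\theta+hv)-J(\theta)\le Rh$ on $[0,1/R]$. It is a countable union of closed sets, and hence measurable. Fubini's theorem completes the proof. ∎
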